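# A short proof of loss concentration for pseudo-independent quantum generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum circuits that are hard to sample classically are natural candidates for generative models. Herbst, Brandić and Pérez-Salinas model the outputs of such circuits by normalizing independent random weights, and prove that two typical outputs are exponentially close in squared distance. In this work, we obtain their theorem from one triangle inequality, without ever estimating the reciprocal of the normalization. A second elementary inequality shows that normalizing at most doubles the variance of a suitably scaled weight. This recovers the quantitative form of the theorem for every system size, with a smaller constant and no additional assumptions. The companion results on kernel losses, anticoncentration, peaked distributions and total variation each follow in a few lines.

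## I. Introduction

Instantaneous quantum polynomial (IQP) circuits [1] and random quantum circuits [2] produce distributions that classical computers are not expected to sample efficiently. This makes them attractive for generative quantum machine learning (QML). However, a model can only be trained if its loss function distinguishes between candidates, and in many quantum models the loss concentrates exponentially [3].

Herbst, Brandić and Pérez-Salinas [4] study this obstacle through *pseudo-independent* distributions, a family that includes the outputs of Haar-random states. Their main result, Proposition 5 of [4], states that the squared distance between two instances is exponentially small with high probability. The only difficulty is the random normalization, which couples all outcomes and can be arbitrarily close to zero.

In this work, we bypass this difficulty. The error caused by normalization is a scalar multiple of the normalized vector, and that vector has norm at most one. This observation, which we borrow from importance sampling [5, 6], reduces the theorem to the variance of a sum of independent variables. Combined with a one-line covariance bound, it also improves the explicit constant of [4].

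Section II recalls the model and the earlier arguments. Section III states the results and gives the short proof. Sections IV and V address verification and the consequences for QML, and Section VI concludes. Complete proofs are collected in the appendices, and they use no result of [4].

## II. Background

### A. Pseudo-independent distributions

Throughout, $x$ ranges over the $N=2^n$ bitstrings of length $n\ge1$. We write $u$ for the uniform distribution and $\|\cdot\|$ for the Euclidean norm.

**Definition 1** (Pseudo-independent distribution [4]). *Let $Y=(Y_x)_x$ be i.i.d. nonnegative random variables with mean $\mu>0$ and variance $\sigma^2<\infty$. The associated pseudo-independent distribution is*

$$p(x)=\frac{Y_x}{S},\qquad S=\sum_x Y_x .$$

*We write $v=\sigma^2/\mu^2$ for the relative variance of the weights.*

The ratio is undefined if all weights vanish, and we then set $p=u$. Thus $Y=Sp$ always holds. Finite variance is also assumed in [4]. As there, the law of the weights is fixed when we speak of asymptotics in $n$, and two *instances* $p,q$ are two independent draws.

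**Definition 2** (Squared distance, SD). *For distributions $p$ and $q$, let $\Delta(p,q)=\|p-q\|^2$.*

Proposition 5 of [4] asserts that $\Delta(p,q)\le e^{-\Omega(n)}/\delta$, except with probability $O(\delta)$. Its quantitative form, Lemma 6 of [4], reads

$$\operatorname{Prob}\left(\Delta(p,q)\ge \frac{k^2}{N}\right)\le \frac{6v}{k^2}\left(1+\frac{1+v}{N}\right). \tag{1}$$

### B. Normalized random weights

The proof in [4] first applies Chebyshev's inequality to the sample mean $\hat\mu=S/N$. It then transfers this estimate to $1/\hat\mu$ by a first-order expansion, splits the SD into three terms, bounds each tail, and takes a union bound.

The transfer step is only approximate. It asserts that $\operatorname{Prob}(|1-\mu/\hat\mu|\ge k)\le v/(Nk^2)$, which can fail for large $k$. For weights uniform on $\{\epsilon,1\}$ and $k=\mu/\epsilon-1$, the left side is at least $2^{-N}$, while the right side vanishes as $\epsilon\to0$. The routine repair is to treat the event $\hat\mu<\mu/2$ separately by Chebyshev's inequality. This gives $16v/k^2$, and so does not recover Eq. (1) for large $N$.

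The quantity $\mathbb E\|p\|^2$ has a longer history outside quantum computing. Its decay was studied by McLeish and O'Brien [7], and through Laplace transforms by Fuchs, Joffe and Teugels [8]. Closest to our argument is the error analysis of self-normalized importance sampling [5, 6], from which our first step comes. Indeed, Theorem 2.1 of [6], applied with independent random signs as the test function, already implies $\mathbb E\|p\|^2\le4(1+v)/N$. This has the right order in $N$, but it does not give Eq. (1) either.

Our second step is an instance of Chebyshev's association inequality [9], which we prove in place. We are not aware of an earlier statement of the variance bound obtained by combining the two steps. A bound in a similar spirit for the relative entropy was recently proved by Phan, Mackey and Alvarez-Melis [10].

## III. Concentration of loss functions

In this section, we bound the SD and derive the other properties of the family from that bound. Table I matches our statements with those of [4].

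| Quantity | Statement in [4] | Bound proved here |
|---|---|---|
| Mean of the SD | Prop. 5, Lemma 6 | $\le 4v/N$, Prop. 1 |
| Mean of the $\operatorname{MMD}^2$ | Prop. 6 | $\le 4v/N$, Prop. 2 |
| Variance of a diagonal Pauli expectation | Eq. (22) | $\le 2v/(N-1)$, Prop. 2 |
| $\operatorname{Prob}(p(x)\ge y/N)$ | Prop. 2 | $\ge (1-y)^2/(1+2v)$, Cor. 1 |
| Mean of the SD, peaked case | Prop. 7 | $\le 2(1+2v)/K$, Cor. 2 |
| Variance of the 1-norm distance | Sec. V | $\le 12v/N$, Prop. 3 |

*Table I. Summary of results. Every bound holds for all $n\ge1$.*

### A. Squared distance

Multiplying all weights by a positive constant changes neither $p$ nor $v$, so **from now on we take $\mu=1/N$**. Then $Y$ has mean $u$ and $S$ has mean $1$. Adding variances gives

$$\mathbb E\|Y-u\|^2=\mathbb E(1-S)^2=N\sigma^2=\frac vN. \tag{2}$$

The raw weights are therefore already close to uniform, and we only need to show that normalizing does not move them far.

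**Proposition 1** (SD of pseudo-independent distributions). *Let $p,q$ be two instances of a pseudo-independent distribution. Then*

$$\operatorname{Var}[p(x)]\le\frac{2v}{N^2}\quad\text{for all }x,\qquad \mathbb E[\Delta(p,q)]\le\frac{4v}{N},$$

*and, for every $k>0$,*

$$\operatorname{Prob}\left(\Delta(p,q)\ge\frac{k^2}{N}\right)\le\frac{4v}{k^2}. \tag{3}$$

*In particular, for every $\delta>0$, $\Delta(p,q)\le 2^{-n}/\delta$ with probability at least $1-4v\delta$.*

Equation (3) implies Eq. (1), and the last sentence is Proposition 5 of [4].

That proposition leaves the constant unspecified, and its whole proof is as follows. Since $Y=Sp$ and $\|p\|\le1$,

$$\|p-Y\|=|1-S|\,\|p\|\le|1-S|. \tag{4}$$

Hence $\|p-u\|\le|1-S|+\|Y-u\|$, and Eq. (2) gives $\mathbb E\|p-u\|^2\le4v/N$. The two instances are independent and have mean $u$ by symmetry, so $\mathbb E[\Delta(p,q)]=2\,\mathbb E\|p-u\|^2\le8v/N$. Markov's inequality finishes the argument.

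To lower the constant from $8$ to $4$, we expand the square in Eq. (4) instead of using the triangle inequality, and bound the one covariance that appears. This is done in Appendix B 1.

The result is optimal up to a factor of two. Exponential weights, which describe Haar-random states, have $v=1$ and $p(x)\sim\operatorname{Beta}(1,N-1)$. In this case $\mathbb E[\Delta(p,q)]=\frac2N\cdot\frac{N-1}{N+1}$.

### B. Kernel losses and observables

In practice, generative models are often trained with a kernel loss.

**Definition 3** (Maximum mean discrepancy, MMD [11]). *For a positive semidefinite kernel $\kappa$, let*

$$\operatorname{MMD}^2(p,q)=\sum_{x,y}\kappa(x,y)\,\big(p(x)-q(x)\big)\big(p(y)-q(y)\big).$$

**Proposition 2** (MMD and diagonal observables). *Let $p,q$ be two instances of a pseudo-independent distribution, and let $\kappa$ be positive semidefinite with values in $[0,1]$. Then*

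$$\mathbb E[\operatorname{MMD}^2(p,q)]\le\frac{4v}{N},$$

*and $\operatorname{MMD}^2(p,q)\le2^{-n}/\delta$ with probability at least $1-4v\delta$. Moreover, for any fixed signs $z(x)=\pm1$,*

$$\operatorname{Var}\Big[\sum_xz(x)p(x)\Big]\le\frac{2v}{N-1}.$$

This covers the Gaussian kernel of [4] at every bandwidth, as well as every diagonal Pauli string. The proof uses that distinct entries of $p$ have nonpositive covariance, so the off-diagonal part of the kernel can only lower the mean loss. No Fourier expansion is needed; see Appendix B 2.

### C. Anticoncentration and peaked distributions

Two further results of [4] depend only on the second moment of $p(x)$. Both are proved in Appendix B 3.

**Corollary 1** (Anticoncentration). *If $p$ is pseudo-independent, then for all $x$ and $0<y<1$,*

$$\operatorname{Prob}\left(p(x)\ge\frac yN\right)\ge\frac{(1-y)^2}{1+2v}.$$

A *peaked* pseudo-independent distribution is obtained by applying Definition 1 to $K\le N$ outcomes and placing these on $K$ distinct random bitstrings.

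**Corollary 2** (SD of peaked distributions). *Two peaked instances satisfy $\mathbb E[\Delta(p,q)]\le2(1+2v)/K$. Hence $\Delta(p,q)\le1/(K\delta)$ with probability at least $1-2(1+2v)\delta$.*

The bound holds however the supports are chosen, so the statistics of their overlap play no role.

## IV. Verification

Verification of a sampler is usually phrased in total variation, that is, in the 1-norm. The 1-norm distance between two instances is typically of constant size, and the obstacle identified in [4] is that it hardly varies from one pair to the next. The identity behind Eq. (4) shows this too.

**Proposition 3** (Fluctuations of the 1-norm). *Two instances of a pseudo-independent distribution satisfy*

$$\operatorname{Var}\big[\|p-q\|_1\big]\le\frac{12v}{N}.$$

For the proof, given in Appendix C, we replace $p$ by $Y$ at a cost of exactly $|1-S|$, and likewise for $q$. What remains is a sum of independent terms.

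## V. Implications for QML

The target of the training need not belong to the family. For any fixed distribution $q$, the triangle inequality and Proposition 1 give

$$\mathbb E\Big[\big(\|p-q\|-\|u-q\|\big)^2\Big]\le\mathbb E\|p-u\|^2\le\frac{2v}{N}.$$

A random candidate therefore scores almost exactly as the uniform distribution does. Since the bounds are explicit, the law of the weights may also depend on $n$. Concentration stays exponential as long as $v\le2^{cn}$ for some $c<1$.

These statements concern the pseudo-independent family. Proposition 2 uses its symmetry under permutations of the bitstrings, which a circuit ensemble need not share. For example, Shen *et al.* [12] exhibit sparse IQP ensembles that anticoncentrate and still have inverse-polynomial gradient variances at low-weight Fourier frequencies.

## VI. Conclusion

We have shown that loss concentration for pseudo-independent models follows from the identity $p-Y=(1-S)p$ and the variance of $S$. One further pointwise inequality gives a bound stronger than the original one, with no expansion, exceptional event or union bound. The best constant $C$ in $\mathbb E[\Delta(p,q)]\le Cv/N$ lies between $2$ and $4$, and we have not determined it here.

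## References

[1] M. J. Bremner, A. Montanaro, and D. J. Shepherd, Average-case complexity versus approximate simulation of commuting quantum computations, Phys. Rev. Lett. **117**, 080501 (2016).

[2] S. Boixo *et al.*, Characterizing quantum supremacy in near-term devices, Nat. Phys. **14**, 595 (2018).

[3] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. **9**, 4812 (2018).

[4] S. Herbst, I. Brandić, and A. Pérez-Salinas, Limits of quantum generative models with classical sampling hardness, arXiv:2512.24801 (2025).

[5] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, IEEE Trans. Signal Process. **50**, 736 (2002).

[6] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, Importance sampling: intrinsic dimension and computational cost, Stat. Sci. **32**, 405 (2017), arXiv:1511.06196.

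[7] D. L. McLeish and G. L. O'Brien, The expected ratio of the sum of squares to the square of the sum, Ann. Probab. **10**, 1019 (1982).

[8] A. Fuchs, A. Joffe, and J. L. Teugels, Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results, Teor. Veroyatnost. i Primenen. **46**, 297 (2001).

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities* (Cambridge University Press, 1934).

[10] B. Phan, L. Mackey, and D. Alvarez-Melis, Universal bounds for self-normalized Kullback–Leibler estimation, arXiv:2610.12851 (2026).

[11] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, A kernel two-sample test, J. Mach. Learn. Res. **13**, 723 (2012).

[12] K. Shen, S. Pielawa, V. Dunjko, and H. Wang, Characterizing the trainability of instantaneous quantum polynomial circuit Born machines, arXiv:2602.11042 (2026).

[13] R. E. A. C. Paley and A. Zygmund, A note on analytic functions in the unit circle, Proc. Camb. Philos. Soc. **28**, 266 (1932).

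## Appendix A: Preliminaries

We keep the scaling $\mu=1/N$, so that $\sigma^2=v/N^2$. The joint law of $(Y,p)$ is invariant under permutations of the outcomes, and the entries of $p$ sum to one. Hence

$$\mathbb E[p(x)]=\frac1N=\mathbb E[Y_x]. \tag{A1}$$

We use two standard inequalities for a random variable $W\ge0$. Markov's inequality states that $\operatorname{Prob}(W\ge t)\le\mathbb E[W]/t$ for $t>0$. The Paley–Zygmund inequality [13], needed only for Corollary 1, states that if $0<\mathbb E[W^2]<\infty$ and $0<y<1$, then

$$\operatorname{Prob}\big(W\ge y\,\mathbb E[W]\big)\ge(1-y)^2\,\frac{\mathbb E[W]^2}{\mathbb E[W^2]}.$$

## Appendix B: Loss function concentration

### 1. Squared distance

*Proof of Proposition 1.* Since $p-Y=(1-S)p$ and $\|p\|\le1$, we have

$$\mathbb E\|p-Y\|^2\le\mathbb E(1-S)^2=N\sigma^2 .$$

By symmetry and Eq. (A1), this says that $\operatorname{Var}[p(x)-Y_x]\le\sigma^2$ for each $x$. Expanding the variance and cancelling $\operatorname{Var}[Y_x]=\sigma^2$ gives

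$$\operatorname{Var}[p(x)]\le2\operatorname{Cov}[p(x),Y_x]. \tag{B1}$$

Now let $m=\mathbb E[Y_x^2]/\mu>0$, and let $R=S-Y_x\ge0$ be the sum of the other weights. Then

$$p(x)\,(Y_x-m)\le\frac{Y_x(Y_x-m)}{m+R}, \tag{B2}$$

because, by $Y_x=p(x)(Y_x+R)$, the right side minus the left side equals $p(x)(Y_x-m)^2/(m+R)$.

The right side of Eq. (B2) has mean zero. Indeed, its numerator has mean zero by the choice of $m$, and $1/(m+R)$ is bounded and independent of $Y_x$. Therefore $\mathbb E[p(x)Y_x]\le m\mu=\mathbb E[Y_x^2]$. Subtracting $\mu^2$ gives $\operatorname{Cov}[p(x),Y_x]\le\sigma^2$.

Equation (B1) now yields $\operatorname{Var}[p(x)]\le2\sigma^2=2v/N^2$. As $p$ and $q$ are independent and identically distributed,

$$\mathbb E[\Delta(p,q)]=2\sum_x\operatorname{Var}[p(x)]\le\frac{4v}{N}.$$

Markov's inequality gives Eq. (3), and the last claim is the case $k^2=1/\delta$. ∎

The proof applies to any number of outcomes, whether or not it is a power of two.

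### 2. Kernel losses and observables

*Proof of Proposition 2.* Let $V=\operatorname{Var}[p(x)]\le2v/N^2$. Since $\sum_yp(y)$ is constant, $\sum_y\operatorname{Cov}[p(x),p(y)]=0$. Symmetry then gives

$$\operatorname{Cov}[p(x),p(y)]=-\frac{V}{N-1}\le0\qquad(x\ne y). \tag{B3}$$

Using the independence of $p$ and $q$, and then $0\le\kappa\le1$,

$$\mathbb E[\operatorname{MMD}^2(p,q)]=2\sum_{x,y}\kappa(x,y)\operatorname{Cov}[p(x),p(y)]\le2NV\le\frac{4v}{N}.$$

The loss is nonnegative because $\kappa$ is positive semidefinite, so Markov's inequality gives the tail bound. Finally, Eq. (B3) gives

$$\operatorname{Var}\Big[\sum_xz(x)p(x)\Big]=\frac{V}{N-1}\bigg(N^2-\Big(\sum_xz(x)\Big)^2\bigg)\le\frac{2v}{N-1}.\qquad∎$$

### 3. Anticoncentration and peaked distributions

*Proof of Corollary 1.* Proposition 1 and Eq. (A1) give

$$\mathbb E[p(x)^2]\le\frac{1+2v}{N^2}. \tag{B4}$$

The claim is the Paley–Zygmund inequality for $W=p(x)$. ∎

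*Proof of Corollary 2.* Summing Eq. (B4), with $K$ in place of $N$, gives $\mathbb E\|p\|^2\le(1+2v)/K$, and likewise for $q$. Both vectors are nonnegative, so $\Delta(p,q)\le\|p\|^2+\|q\|^2$. Taking expectations and applying Markov's inequality gives both claims. ∎

## Appendix C: Fluctuations of the 1-norm

*Proof of Proposition 3.* Let $Y'$ be the weights of $q$, with sum $S'$, and write

$$\|p-q\|_1=\|Y-Y'\|_1+D.$$

Since $\|p-Y\|_1=|1-S|$ and $\|q-Y'\|_1=|1-S'|$, we have $|D|\le|1-S|+|1-S'|$. Equation (2) then gives $\operatorname{Var}[D]\le\mathbb E[D^2]\le4v/N$.

The terms $|Y_x-Y'_x|$ are independent, and each has variance at most $\mathbb E(Y_x-Y'_x)^2=2\sigma^2$. Hence $\operatorname{Var}[\|Y-Y'\|_1]\le2v/N$. Standard deviations are subadditive, so

$$\operatorname{Var}\big[\|p-q\|_1\big]\le(2+\sqrt2)^2\,\frac vN\le\frac{12v}{N}.\qquad∎$$
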